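# Regular Quantization and the Cost of the Sparsity Pattern

Claude

*Autonomous unpublished manuscript*

*[What must an encoder with convex cells pay so that its decoder can find the right subspace?]*

An encoder that uses convex cells and does not know the sparsifying basis needs extra bits for two purposes: to keep the reconstruction well conditioned, and to identify the sparsity pattern. We show that the same bits serve both. For Bernoulli–Gaussian signals with a fixed sparsity ratio in a uniformly random basis, we determine the least distortion of any fixed-rate quantizer with convex cells, including the leading constant, in the limit of large dimension followed by high rate. Projection and spherical coding attain it, with a decoder of unrestricted complexity. Inferring the pattern turns out to be strictly cheaper than transmitting it, and when the sparsity ratio is at least 0.85 it costs nothing to leading order.

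## BACKGROUND

### TWO LOSSES

Goyal, Fletcher, and Rangan [1] studied the compression of a $K$-sparse vector in $\mathbb R^N$ by an encoder that does not use the sparsifying basis $V$. Let $\alpha=K/N$, and let $R$ be the rate in nats per nonzero entry. They separated two effects.

The first is the *rotational loss* [1], [2]. Even when the decoder knows the sparsity pattern $J$, quantizing random measurements multiplies the distortion by about $2eR$. The number of measurements must exceed $K$ by a fraction of order $1/R$ to control the conditioning.

The second is the cost of $J$. Sending it takes $R_0=H(\alpha)/\alpha$ nats per nonzero entry, where $H$ is the binary entropy function. For a decoder that must infer $J$, the estimate in [1] is heuristic. It has a reduced exponent and a factor $\log N$.

Both analyses concern particular schemes. The remedy proposed in [1] is binning, which abandons *regular* quantizers, those with convex cells [3]. We ask what the best regular quantizer achieves, and whether its two losses add.

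### EARLIER BOUNDS

An encoder that knows $V$ has distortion about $e^{-2(R-R_0)}$ at high rate; see [4]. Stronger lower bounds are known for particular encoders: scalar quantizers of linear measurements [5], [6] and Poisson hyperplane tessellations [7]. Nonregular scalar quantizers escape such bounds [8]. We know of no published improvement on the known-basis bound that covers all convex partitions.

On the constructive side, Wu and Verdú [9] identified the measurement ratio $\alpha$ as the threshold for robustness to small noise. Kipnis and Reeves [10] showed that spherical coding acts like Gaussian noise, and estimation from noisy Gaussian measurements is characterized in [11], [12]. Our encoder combines these results in a window of width $1/R$ above the threshold. The main contribution is the matching converse.

## REGULAR QUANTIZATION AS SOURCE CODING

Table 1 previews the results. The left column consists of the classical baselines.

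**[TABLE 1] HIGH-RATE DISTORTION FOR LARGE $N$. THE CONSTANT $b$ IS DEFINED IN THEOREM 1.**

| Decoder | Encoder uses $V$ | Best regular quantizer without $V$ |
|---|---|---|
| Knows $J$ | $e^{-2R}$ | $2e(1-\alpha)R\,e^{-2R}$ |
| Is sent $J$ at rate $R_0$ | $e^{-2(R-R_0)}$ | $2e(1-\alpha)R\,e^{-2(R-R_0)}$ |
| Infers $J$ | | $(1-\alpha)\,b^{-1}e^{2b}\,R\,e^{-2R}$ |

### MODELING ASSUMPTIONS

Logarithms are natural. Fix $\alpha\in(0,1)$ and put $K=\alpha N$. Let $U$ be zero with probability $1-\alpha$ and $\mathcal N(0,1/\alpha)$ otherwise. The vector $u\in\mathbb R^N$ has independent entries distributed as $U$, and $J$ is its support. The signal is $x=Vu$, where $V$ is an independent Haar orthogonal matrix. Apart from scaling, this differs from [1] only in that $|J|$ is binomial.

A *regular quantizer of rate $R$* is a partition of $\mathbb R^N$ into at most $\lceil e^{KR}\rceil$ convex Borel cells, chosen without knowledge of $V$. Examples include interval quantizers and nearest-neighbor vector quantizers of any linear measurements, and schemes that adapt their measurements or thresholds to earlier outputs.

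The decoder receives $V$ and the cell containing $x$. Let $D_N(R)$ be the infimum of $\mathrm E\|x-\hat x\|^2/N$ over all regular quantizers and all decoders.

Let $Z$ be standard Gaussian, and define

$$\phi(s)=\frac1\alpha H\big(1_{U\ne0}\mid \sqrt s\,U+Z\big)-\frac12\log\Big(1+\frac\alpha s\Big),\qquad \beta(\alpha)=\sup_{s>0}\phi(s). \tag{1}$$

Since $\phi(s)\to0$ as $s\to\infty$, we have $0\le\beta<R_0$. The chain rule gives

$$I_U(s):=I(U;\sqrt s\,U+Z)=\frac\alpha2\log\frac s\alpha+H(\alpha)-\alpha\phi(s). \tag{2}$$

We write $o_R(1)$ for a quantity that does not depend on $N$ and vanishes as $R\to\infty$ with $\alpha$ fixed. Plain $o(\cdot)$ and $o_P(\cdot)$ refer to $N\to\infty$.

### THEOREM 1

*In the model above, let $b=\max\{\beta(\alpha),1/2\}$. Both the lower and the upper limit of $D_N(R)$ as $N\to\infty$ equal*

$$(1+o_R(1))\,(1-\alpha)\,\frac{e^{2b}}{b}\,R\,e^{-2R}. \tag{3}$$

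*If the decoder is given $J$ for free, the same holds with $b=1/2$.*

The optimal encoder takes about $K(1+b/R)$ measurements. Conditioning alone calls for $b=1/2$, and finding the pattern calls for $b\ge\beta$. The encoder needs only to meet the larger requirement.

Since $b<R_0+1/2$, the last row of Table 1 is strictly smaller than the middle row. For $\alpha\ge0.85$ we have $\beta<R_0<1/2$, so the last row equals the first.

For very sparse signals,

$$\beta(\alpha)=R_0-\tfrac12+o(1)\qquad(\alpha\to0).$$

To see this, write $\phi(\alpha r)-R_0=-\frac12\log(1+1/r)-j_\alpha(r)$, where $j_\alpha(r)=I(1_{U\ne0};\sqrt{\alpha r}\,U+Z)/\alpha$. The function $j_\alpha$ is nondecreasing and converges to $(r-\log(1+r))/2$. The limiting expression $(\log r-r)/2$ has maximum $-1/2$, and monotonicity controls large $r$. Thus the distortion exceeds the known-basis value by a factor of about $R/(eR_0)$. Sending $J$ separately gives the factor $2eR$.

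> ### PUBLISHED RESULTS USED IN THE PROOFS
>
> **(T1) Brascamp–Lieb [15].** If a density is $e^{-t\|x\|^2/2}$ times a log-concave function, then $\operatorname{Var}f\le \mathrm E\|\nabla f\|^2/t$. In particular, its covariance is at most $I/t$.
>
> **(T2) Slicing [14].** A log-concave vector in $\mathbb R^N$ with covariance $\Sigma$ has differential entropy at least $\frac12\log\det\Sigma-c_0N$, for a universal $c_0$.
>
> **(T3) Message passing [13].** Let $G$ be $M\times N$ with independent $\mathcal N(0,1/M)$ entries, $M/N\to\mu$, and observe $Gx$ in white Gaussian noise of variance $\sigma^2>0$. Let $f_0,f_1,\dots$ be uniformly Lipschitz denoisers. Suppose that $\|x\|^2/N\to1$, and that $\mathrm E\langle x,f_j(x+Z)\rangle/N$ and $\mathrm E\langle f_i(x+Z),f_j(x+Z')\rangle/N$ converge for all jointly Gaussian white $Z,Z'$. Put $v_0=\sigma^2+1/\mu$ and
> $$v_{j+1}=\sigma^2+\lim \mathrm E\|f_j(x+\sqrt{v_j}Z)-x\|^2/(\mu N).$$
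> Then the $j$th message-passing estimate has squared error $N\mu(v_j-\sigma^2)+o_P(N)$.
>
> **(T4) Gaussian measurements [11], [12].** Let $G$ have independent $\mathcal N(0,1/N)$ entries, $M/N\to\mu$, and $y=Gu+\sigma z$ with $z$ standard Gaussian. Then
> $$\frac{I(u;y\mid G)}N\to\min_{s>0}\Big\{I_U(s)+\frac\mu2\Big(\log\frac{\mu}{s\sigma^2}-1\Big)+\frac{s\sigma^2}2\Big\}. \tag{4}$$
> For fixed $\sigma$ and all but countably many $\mu$, the minimizer $s_*$ is unique. A posterior sample $u'$ then satisfies $|\langle u,u'\rangle|/N\to1-\mathrm{mmse}_U(s_*)$ in probability.
>
> **(T5) Spherical codes [10].** Let $y\in\mathbb R^M$ satisfy $\mathrm E(\|y\|-\sqrt M)^2=O(1)$. Encode it by maximal inner product with $\lceil e^{Mr}\rceil$ independent uniform unit vectors. The suitably scaled codeword can be coupled, conditionally on $y$, with $y+(e^{2r}-1)^{-1/2}z$ so that their mean squared distance is $O(1)$.
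>
> We also use the polar decomposition. The matrix in (T4) is $G=SA$, where $A$ has Haar orthonormal rows and is independent of $S=(GG^T)^{1/2}$. For $M\le N$, we have $\|S\|\le3$ except with exponentially small probability.

## ANALYSES

We first construct the code and then prove the converse through three lemmas. The first two follow a convex cell through Gaussian channels of increasing precision, as in stochastic localization [17]. The second also adapts the area argument of [18] and [11]. The third measures how much the cell reveals about $V$.

### RANDOM MEASUREMENTS ATTAIN THE BOUND

Fix $b'>\beta$, and put $\sigma^2=20e^{2b'-2R}$. For large $R$, choose $\mu$ within $R^{-2}$ of $\alpha(1+b'/R)$ and outside the exceptional set in (T4). Let $\Phi$ keep the first $M=\lfloor\mu N\rfloor$ coordinates.

Encode $\Phi x$ as in (T5), with $r=\alpha R/\mu$. The cells are convex cones. With $A=\Phi V$, the decoder obtains

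$$\hat y=Au+\lambda^{-1/2}z+e,\qquad \lambda=(1+o_R(1))e^{2R-2b'},\qquad \mathrm E\|e\|^2=O(1). \tag{5}$$

**Coarse recovery.** The decoder draws $S$ and forms $y'=S\hat y+z'$, where $z'\sim\mathcal N(0,\sigma^2I-S^2/\lambda)$. On $\{\|S\|\le3\}$ this covariance is at least $I/\lambda$.

If $e$ were zero, $(u,SA,y')$ would follow the model in (T4). By convexity of relative entropy, the actual law is within relative entropy $O(1)$ of that model, with both conditioned on $\|S\|\le3$. Events of probability tending to one therefore transfer to it.

By (2), the function minimized in (4) is, up to a constant,

$$-\alpha\phi(s)-\tfrac12(\mu-\alpha)\log s+\tfrac12s\sigma^2 .$$

At $s=1/(R\sigma^2)$ it equals $-\alpha b'+o_R(1)$. For $s\le e^{cR}$ it is at least $-\alpha\beta-\alpha b'c/2-o_R(1)$. Choose $c>0$ with $\beta+b'c/2<b'$. Then $s_*>e^{cR}$, so $\mathrm{mmse}_U(s_*)\le e^{-cR}$.

A posterior sample $u'$ is thus within squared distance $3e^{-cR}N$ of $u$ or $-u$, with probability tending to one. In the model of (T4), both vectors have the law of $u$. The $\epsilon N$ smallest nonzero entries of such a vector have energy of order $\epsilon^3N$. Hence the support $J'$ of $u'$ satisfies

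$$|J'\triangle J|\le\epsilon N,\qquad \epsilon=e^{-cR/4}.$$

**Refinement.** Let $\hat u$ minimize $\|\hat y-A\hat u\|$ among vectors supported on a set within Hamming distance $\epsilon N$ of $J'$. Let $u^L$ be the least-squares solution on a set $L$, and let $P_L$ project onto the range of $A_L$.

The inverse Wishart mean gives $\mathrm E\operatorname{tr}(A_J^TA_J)^{-1}=k(N-k-1)/(M-k-1)$ when $|J|=k$. On an event of probability tending to one, $u^J$ therefore has mean squared error per coordinate at most

$$\frac{\alpha(1-\alpha)}{\lambda(\mu-\alpha)}+o(1)=(1+o_R(1))(1-\alpha)\frac{e^{2b'}}{b'}Re^{-2R}+o(1). \tag{6}$$

There are at most $e^{NH(2\epsilon)}$ sets $L\supset J$ with $|L\setminus J|\le2\epsilon N$. With probability tending to one, all of them satisfy

$$s_{\min}(A_L)\ge c'/R,\qquad \|(P_L-P_J)z\|^2\le O(H(2\epsilon))N .$$

The second bound is a union bound on chi-squared tails. For the first, use $s_{\min}(A_L)\ge s_{\min}(G_L)/3$ and the Gaussian singular-value inequality [19]. The failure probability for each $L$ is $e^{-\Omega(N/R^2)}$, which suffices because $H(2\epsilon)$ is exponentially small in $R$.

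Take $L=J\cup\operatorname{supp}\hat u$. The residual of $\hat u$ is no larger than that of $u^J$, so Pythagoras' theorem gives

$$\|A(\hat u-u^L)\|\le\|A(u^J-u^L)\|=\|(P_L-P_J)(\lambda^{-1/2}z+e)\|.$$

Thus $\|\hat u-u^J\|^2\le O(R^2H(2\epsilon))N/\lambda+o_P(N)$, which is negligible relative to (6).

Project $V\hat u$ onto the ball of radius $2\sqrt N$, so that the exceptional events contribute $o(1)$. Some fixed choice of the codebook and the decoder's randomness does as well as the average. Letting $b'\downarrow b$ proves the upper bound in (3). If $J$ is known, use $u^J$ and $b'=1/2$.

### THE EFFECTIVE DIMENSION OF A CONVEX CELL

Let $\gamma$ be standard Gaussian measure on $\mathbb R^N$. Let $C$ be bounded and convex with $\gamma(C)>0$, and let $X\sim\gamma(\cdot\mid C)$. Observe $Y=\sqrt sX+Z$, and write $t=1+s=e^\tau$. Let $\Sigma$ be the posterior covariance, and define

$$m_N(s)=\mathrm E\operatorname{tr}\Sigma,\qquad I_N(s)=I(X;Y),$$
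$$d(\tau)=N-t\,m_N(s),\qquad g(\tau)=N\log\frac{2\pi e}t-2h(X\mid Y).$$

One can read $d(\tau)$ as the number of measurements that the cell resolves at precision $t$. Directly from the definitions,

$$g(0)=2\log\frac1{\gamma(C)}+N-\mathrm E\|X\|^2,\qquad g(0)-g(\tau)=N\tau-2I_N(s). \tag{7}$$

By (T1), the eigenvalues of $\Gamma=I-t\Sigma$ lie in $[0,1)$. The identities $I_N'=m_N/2$ and $m_N'=-\mathrm E\operatorname{tr}\Sigma^2$ [16], with the Gaussian maximum-entropy bound, give

$$g'=-d,\qquad d'=-\mathrm E\operatorname{tr}\Gamma(I-\Gamma)\le0,\qquad g\ge-\mathrm E\log\det(I-\Gamma). \tag{8}$$

So convexity prevents the effective dimension from increasing at finer scales.

**LEMMA 1.** *If $d(T)>0$, there is $\varepsilon>0$ such that*

$$g(T)=d(T)(1+\varepsilon)\log(1+1/\varepsilon),\qquad g(0)\ge d(T)(1+\varepsilon)\log(1+e^T/\varepsilon).$$

*Proof.* The function $\psi(a)=-\log(1-a)/a$ is convex and increases from $1$ to $\infty$ on $(0,1)$. On $[0,T]$, put $\bar a=\mathrm E\operatorname{tr}\Gamma^2/d$. Apply Jensen's inequality to the eigenvalues of $\Gamma$, weighted by their sizes. It gives $g/d\ge\psi(\bar a)$.

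Define $\theta(\tau)$ by $\psi(\theta)=g/d$, so that $\theta\ge\bar a$. By (8),

$$\psi'(\theta)\theta'=-1+\psi(\theta)(1-\bar a)\ge-1+\psi(\theta)(1-\theta)=-\theta(1-\theta)\psi'(\theta).$$

Hence $e^\tau\theta/(1-\theta)$ is nondecreasing. Call its value at $T$ $\ell$. Then

$$(\log d)'=-(1-\bar a)\le-\frac{e^\tau}{\ell+e^\tau},\qquad\text{so}\qquad d(\tau)\ge d(T)\frac{\ell+e^T}{\ell+e^\tau}.$$

Integrate this in $g(0)=g(T)+\int_0^Td$ to obtain $g(0)\ge d(T)\log(1+\ell)/\theta(T)$. Set $\varepsilon=1/\theta(T)-1$. ∎

### SIGNAL IN A KNOWN AFFINE SUBSPACE

Fix $R$. Call a convex set $C$ *typical* if it lies in the ball of radius $2\sqrt N$ and

$$\gamma(C)\ge e^{-KR}/N,\qquad \big|\mathrm E\|X\|^2-N\big|\le N^{3/4}.$$

By (7), a typical cell has $g(0)\le2KR+o(N)$.

Consider a sequence of typical cells. Since $|m_N'|\le N$, we may pass to a subsequence on which $m_N/N\to m$ and $I_N/N\to i$ locally uniformly. By (8), $(1+s)m(s)$ is nondecreasing. It tends to one because $\int_0^\infty d\le g(0)$. As $m$ is nonincreasing, it is positive, and $sm(s)$ increases strictly from zero to one.

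For $\kappa\in(0,1)$, define $s_\kappa$, $D_\kappa$, and $\Lambda$ by

$$s_\kappa m(s_\kappa)=1-\kappa,\qquad D_\kappa=m(s_\kappa),\qquad \Lambda(\kappa)=\frac{H(\kappa)}2+\max_{s>0}\Big\{\frac{1-\kappa}2\log s-i(s)\Big\}. \tag{9}$$

The maximum is attained at $s_\kappa$. The function $D_\kappa$ is continuous and nondecreasing, and

$$-\Lambda'(\kappa)=\tfrac12\log(\kappa/D_\kappa)\ge0,\qquad \Lambda(1-)=0.$$

By (7), $\Lambda$ is bounded.

Let $F$ be an independent uniform $k$-dimensional subspace. The observation $\mathcal A_k=(F,P_{F^\perp}X)$ specifies a random affine subspace through $X$.

**LEMMA 2.** *Suppose $k/N\to\kappa\in(0,1)$ along the subsequence above.*

*(a) The relative entropy of the law of $\mathcal A_k$ under $X\sim\gamma(\cdot\mid C)$, with respect to its law under $X\sim\gamma$, is $N\Lambda(\kappa)+o(N)$.*

*(b) Every estimate $\hat x$ that is conditionally independent of $X$ given $\mathcal A_k$ satisfies $\|X-\hat x\|^2\ge ND_\kappa-o_P(N)$.*

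*Proof.* Put

$$L_k=\frac{N-k}2\log(2\pi e)-h(P_{F^\perp}X\mid F).$$

For typical cells, this differs from the relative entropy in (a) by $o(N)$. Let $\Sigma_k$ be the posterior covariance given $\mathcal A_k$. Reveal one more coordinate, in a uniform direction of $F$. The maximum-entropy bound and Jensen's inequality give

$$L_{k-1}-L_k\ge\tfrac12\mathrm E\log\frac{k}{\operatorname{tr}\Sigma_k}\ge0,\qquad L_N=0. \tag{10}$$

*An upper bound on the error.* From $\mathcal A_k$ one can simulate Gaussian measurements with row space $F^\perp$, and add noise of variance $\sigma^2$. Apply (T3) with the posterior-mean denoisers for $X$.

These denoisers are 1-Lipschitz, since their Jacobians are $s\Sigma$. The inner products in (T3) concentrate over $X$ by (T1), and they are equicontinuous in the noise covariance. They therefore converge along a further subsequence.

The recursion is $1/s_{j+1}=\sigma^2+m(s_j)/(1-\kappa)$. It increases to its unique fixed point, which tends to $s_\kappa$ as $\sigma\to0$. Projecting the estimate onto the closure of $C$ bounds its loss. We conclude that

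$$\limsup\mathrm E\operatorname{tr}\Sigma_k/N\le D_\kappa. \tag{11}$$

Monotonicity in $k$ makes this bound locally uniform in $\kappa$. Summing (10), for $k_0/N\to\kappa_0<\kappa$ we obtain

$$L_k\ge N\Lambda(\kappa)-o(N),\qquad L_{k_0}-L_k\ge N\big(\Lambda(\kappa_0)-\Lambda(\kappa)\big)-o(N). \tag{12}$$

*The total area.* We next show that

$$\limsup L_k/N\le\Lambda(0+)\qquad\text{for every }\kappa>0. \tag{13}$$

Some care is needed because $C$ may be extremely thin in a few directions.

Let $\omega(v)$ be the supremum of $h(\zeta+vZ)-h(\zeta)$ over scalar log-concave $\zeta$ of variance one. Then $\omega(v)\le c+\log(1+v)$. Also $\omega(0+)=0$, because standardized log-concave laws form a compact family and entropy is continuous under weak convergence of nondegenerate log-concave laws [20].

Write $P=P_{F^\perp}$, and use a random orthonormal basis of $F^\perp$. The noise coordinates are independent, so the chain rule gives

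$$h(PX+\eta PZ\mid F)-h(PX\mid F)=I(PZ;PX+\eta PZ\mid F)\le N\,\mathrm E\,\omega\Big(\frac{\eta}{\sqrt{n^T\Sigma_{k+1}n}}\Big).$$

Here we have conditioned each term on all the other noise coordinates, and $n$ is a uniform unit vector in the $(k+1)$-dimensional subspace.

Let $p=\gamma(C\mid\mathcal A_{k+1})$. A change of measure gives $\Pr\{p\le\gamma(C)e^{-v}\}\le e^{-v}$. The posterior density is at most $(2\pi)^{-(k+1)/2}/p$, and therefore

$$\operatorname{tr}(-\log\Sigma_{k+1})\le2\log(1/p)+k+1.$$

Moreover,

$$0\le-\log(n^T\Sigma_{k+1}n)\le n^T(-\log\Sigma_{k+1})n .$$

The right side is bounded in $L^2$, uniformly in $N$, because $\mathrm E n_j^4\le3/(k+1)^2$. Hence the entropy difference above is at most $N\bar\omega(\eta)$, where $\bar\omega(0+)=0$.

By subadditivity and (T1),

$$h(PX+\eta PZ\mid F)\ge h(X+\eta Z)-\tfrac k2\log\big(2\pi e(1+\eta^2)\big).$$

With $s=\eta^{-2}$, it follows that

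$$\limsup L_k/N\le\tfrac12\log s-i(s)+\eta^2+\bar\omega(\eta).$$

By (9), $\frac12\log s-i(s)\le\Lambda(0+)$. Letting $\eta\to0$ proves (13).

*Equality.* Apply (13) at $\kappa_0$ in the second inequality of (12), and let $\kappa_0\to0$. Together with the first inequality, this proves (a).

Now sum (10) over $\kappa_1N<k'\le\kappa_2N$, where $\kappa_1<\kappa_2<\kappa$. By (a), some $k'$ in this range has

$$\mathrm E\log(\operatorname{tr}\Sigma_{k'}/N)\ge\log D_{\kappa_1}-o(1).$$

By (11), the variable $\xi=\operatorname{tr}\Sigma_{k'}/(ND_\kappa)$ then satisfies

$$\mathrm E[\xi-1-\log\xi]\le\log(D_\kappa/D_{\kappa_1})+o(1).$$

Thus $\xi$ is close to one, with probability close to one, when $\kappa_1$ is close to $\kappa$.

Reveal $\mathcal A_{k'}$ by adding coordinates to $\mathcal A_k$. Let $\bar X$ be the posterior mean and $w$ the unit vector along $\hat x-\bar X$. By (T1),

$$\|X-\hat x\|^2\ge\|X-\bar X\|^2-\langle X-\bar X,w\rangle^2=\operatorname{tr}\Sigma_{k'}-o_P(N).$$

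Letting $\kappa_1\uparrow\kappa$ proves (b). ∎

### WHAT A CELL REVEALS ABOUT THE BASIS

It is convenient to change the law of $\|x\|$. Under $\mathsf P'$, let $x\sim\gamma$ be independent of $u$, and let $V$ be uniform subject to $Vu/\|u\|=x/\|x\|$. We suppress the exponentially rare event $|J|<2$, on which $V$ is drawn independently of $x$.

The law of $(x,V,J)$ differs from the true law $\mathsf P$ only in that $\|x\|^2$ is $\chi^2_N$ instead of $\chi^2_{|J|}/\alpha$. Since $|J|=K+O_P(\sqrt N)$, the local central limit theorem shows that the log-likelihood ratio is tight under both laws. In particular, limiting probabilities that are zero, or $o_R(1)$, transfer in both directions.

Let $\mathcal K(C)$ be the relative entropy of the law of $V$ under $\mathsf P'(\cdot\mid x\in C)$ with respect to Haar measure.

**LEMMA 3.** *For every $\epsilon>0$ there is $s_0=s_0(\alpha,\epsilon)$ such that every subsequence of typical cells as above with $s_\alpha\ge s_0$ satisfies*

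$$\liminf\frac{\mathcal K(C)}N\ge\alpha\beta-\frac{H(\alpha)}2+\frac\alpha2\log\alpha-\epsilon. \tag{14}$$

*Proof.* Fix $\mu<\alpha$ and small $\sigma,\eta>0$. Put $M=\lfloor\mu N\rfloor$. We will extract $M$ nearly exact linear measurements from the cell.

*The cell is flat.* Since $m\le1$ and $sm(s)\le1-\alpha$ for $s\le s_\alpha$,

$$i(s_\alpha)\le\tfrac12+\tfrac{1-\alpha}2\log s_\alpha.$$

If more than $N-M$ eigenvalues of $\operatorname{Cov}X$ exceeded $\eta$, then (T2), applied to $\sqrt sX+Z$, would give

$$i(s)\ge\tfrac{1-\mu}2\log(s\eta)-O(1).$$

These bounds conflict when $s_\alpha$ is large. So at least $M$ eigenvalues are at most $\eta$. All eigenvalues are at most one, whence $\|\mathrm EX\|^2\ge M(1-\eta)-o(N)$.

In the corresponding eigenspace, choose orthonormal $a_2,\dots,a_M$ perpendicular to $\mathrm EX$. Choose a unit vector $a_1$ perpendicular to them with $\langle a_1,\mathrm EX\rangle=\min\{\sqrt M,\|\mathrm EX\|\}$. The matrix $\Phi_C$ with these rows satisfies

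$$\mathrm E\|\Phi_CX-\sqrt M e_1\|^2\le2\eta N+o(N). \tag{15}$$

*A test for $V$.* Draw an independent Haar matrix $Q$ of order $M$ and a standard Gaussian $z$. Set

$$A'=Q\Phi_CV,\qquad y'=\sqrt M\,Qe_1+\sigma z.$$

For a fixed matrix $A$, let $p(\cdot\mid A)$ be the density of $Au+\sigma z$. Let $\bar p$ be its average over Haar $A$. The Donsker–Varadhan inequality, applied conditionally on $(Q,z)$, gives

$$\mathcal K(C)\ge\mathrm E\log p(y'\mid A')-\mathrm E\log\bar p(y').$$

The density $\bar p$ is radial and nonincreasing, being a mixture of sphere marginals convolved with a Gaussian. Thus $1/\bar p(y')$ is at least the volume of the ball of radius $\|y'\|$. The second term is consequently at least $\frac M2\log(2\pi e)-o(N)$.

Given $u$, the law of $A'$ is invariant under left rotations and under right rotations that fix $u$. It is therefore determined by the law of

$$\cos\theta'=\|A'u\|/\|u\|=\|\Phi_CX\|/\|X\|.$$

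A Haar matrix $A$ has the same invariances, with its own angle $\theta$. Rotating in one plane couples the two so that $\|A-A'\|\le|\theta-\theta'|$, with $A$ independent of $(u,z)$.

Put $y=Au+\sigma z$. By (15), both cosines are within $O(\sqrt\eta)$ of $\sqrt\mu$ in $L^2$. Hence

$$\mathrm E\|A-A'\|^2=O(\eta),\qquad \mathrm E\|y-y'\|^2=O(\eta)N.$$

Let $u'$ be a posterior sample given $(A,y)$, so that $(A,y,u')$ has the law of $(A,y,u)$. Jensen's and the Cauchy–Schwarz inequalities give

$$\begin{aligned}\mathrm E\log p(y'\mid A')&\ge-h(y\mid A)-\frac{\mathrm E\big[\|y'-A'u'\|^2-\|y-Au'\|^2\big]}{2\sigma^2}\\&\ge-h(y\mid A)-O\Big(\frac{\sqrt\eta}\sigma+\frac\eta{\sigma^2}\Big)N.\end{aligned}$$

*Evaluating the entropy.* Write $G=SA$. On $\{\|S\|\le3\}$, the noise $3\sigma S^{-1}z$ has covariance at least $\sigma^2I$. Therefore

$$h(y\mid A)\le h(Gu+3\sigma z\mid G)-\mathrm E\log\det S+o(N).$$

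The Wishart determinant formula gives $\mathrm E\log\det S/N\to\frac12\int_0^\mu\log(1-v)\,dv$. Substituting (4), we find for every $s>0$ that

$$\liminf\frac{\mathcal K(C)}N\ge\frac{H(\mu)}2+\frac\mu2\log s-I_U(s)-\frac{9s\sigma^2}2-O\Big(\frac{\sqrt\eta}\sigma+\frac\eta{\sigma^2}\Big).$$

Choose $s$ nearly optimal in (1), then $\mu$ close to $\alpha$, then $\sigma$ small, and finally $\eta$ small. Identity (2) gives (14). ∎

### LOSS FROM INFERRING THE PATTERN

We now prove the lower bound in Theorem 1. It suffices to consider sequences of codes whose distortion is at most twice the main term in (3).

**Admissible cells.** Intersect the cells with the ball of radius $2\sqrt N$. The resulting cells that are not typical have total Gaussian measure $o(1)$. For the measure condition, this follows by counting cells. For the moment condition, it follows from Markov's inequality and $\mathrm E\big|\|x\|^2-N\big|\le\sqrt{2N}$.

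The event $\|x-\hat x\|^2>e^{-R}N$ has probability $o_R(1)$ under $\mathsf P$, and hence under $\mathsf P'$. By Markov's inequality, there is $\rho=o_R(1)$ such that its conditional $\mathsf P'$-probability exceeds $\rho$ only on cells of total mass $o_R(1)$. Call the remaining typical cells *admissible*.

Take any sequence of admissible cells and any subsequence on which $m_N/N$ converges. We will show that $D_\alpha$ is at least (3). We may assume $D_\alpha\le e^{-R}$, so that $s_\alpha=(1-\alpha)/D_\alpha\ge(1-\alpha)e^R$.

**An affine subspace behind the basis.** Under $\mathsf P'$, the triple $(x,V,J)$ can be generated as follows.

1. Draw $x$ and $J$ independently.
2. Draw an independent uniform subspace $F$ of dimension $|J|-1$, and put $E=F+\mathbb Rx$.
3. Let the columns of $V$ in $J$ be a uniform orthonormal basis of $E$, and the other columns a uniform orthonormal basis of $E^\perp$.

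The observation $\mathcal A=(F,P_{F^\perp}x)$ determines $E$. So $V$ is conditionally independent of $x$ given $(J,\mathcal A)$, and Lemma 2(b) applies to the decoder, even if it knows $J$.

Let $\nu=P_{F^\perp}x/\|P_{F^\perp}x\|$. Without conditioning on the cell, $V$ and $J$ are independent, and $\nu$ is uniform on the unit sphere of $E$ given $(V,J)$.

**Three things the cell must reveal.** Let $\hat x$ be the decoder's output for the cell $C$; it is a function of $V$. Let $\hat J$ index the $\lfloor K\rfloor$ entries of $V^T\hat x$ of largest magnitude. Enlarge $\rho=o_R(1)$ if necessary, and consider the event

$$|J\triangle\hat J|\le\rho N,\qquad \langle\nu,\hat x\rangle^2>(1-\alpha-\rho)\|\hat x\|^2 .$$

Given $x\in C$, it has probability $1-o_R(1)-o(1)$. Indeed, $\hat x$ is close to $x$, only $O(r)N$ nonzero entries of $u$ are smaller than $r$, and $\langle\nu,x\rangle^2=(1-\alpha)N+o_P(N)$.

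Without the conditioning, and for every $V$, its probability is at most

$$\exp\Big\{-N\Big(H(\alpha)+\frac\alpha2\log\frac1\alpha-o_R(1)\Big)\Big\}.$$

The first term comes from counting patterns near $\hat J$. The second is the measure of a spherical cap in $E$.

Compare the law of $(J,\mathcal A,V)$ given $x\in C$ with its unconditional law. By Lemma 2(a), the relative entropy is $N\Lambda(\alpha)+o(N)$. Atypical values of $|J|$ are harmless, since $L_k\le L_0=O(N)$. The chain rule and data processing to the event above now give

$$\Lambda(\alpha)\ge\liminf\frac{\mathcal K(C)}N+H(\alpha)+\frac\alpha2\log\frac1\alpha-o_R(1)\ge\alpha\beta+\frac{H(\alpha)}2-o_R(1),$$

where the last step is Lemma 3.

Put $T=\log(1+s_\alpha)$. By (7) and (9), this inequality implies

$$g(0)-g(T)\ge K\big(T+2\beta-o_R(1)\big)-o(N). \tag{16}$$

In other words, the area between the effective dimension $d(\tau)$ and the level $K$ must be at least about $2K\beta$.

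**The same area pays for conditioning.** We have $d(T)/K\to1-D_\alpha/\alpha$ and $g(0)\le2KR+o(N)$. Since $RD_\alpha=o_R(1)$, Lemma 1 and (16) show that, for large $N$, some $\varepsilon>0$ satisfies

$$2R+o_R(1)\ge\max\Big\{(1+\varepsilon)\log\Big(1+\frac{e^T}\varepsilon\Big),\ T+2\beta+\log\frac1\varepsilon\Big\}. \tag{17}$$

If $\varepsilon\ge1$, the first entry is at least $2T-2\log2$. Then $D_\alpha$ is at least a constant times $e^{-R}$, which exceeds (3).

If $\varepsilon<1$, put $a=\varepsilon T/2$. The right side of (17) is at least

$$T+\log T+2\max\{a,\beta\}-\log(2a)\ \ge\ T+\log T+2b-\log(2b).$$

Solving for $T$ gives $e^T\le(1+o_R(1))(b/R)e^{2R-2b}$. Therefore

$$D_\alpha\ge(1-\alpha)e^{-T}\ge(1-o_R(1))(1-\alpha)\frac{e^{2b}}bRe^{-2R}.$$

The term $o_R(1)$ does not depend on the cells or the subsequence. By Lemma 2(b), the $\mathsf P'$-probability that the cell is admissible and the normalized error falls any fixed amount below this bound tends to zero. The same holds under $\mathsf P$. Admissible cells have $\mathsf P$-probability $1-o_R(1)$, so the lower bound in (3) follows.

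If the decoder knows $J$, omit (16) and use only the first entry in (17). The minimum is then at $a=1/2$. This completes the proof of Theorem 1. ∎

## CONCLUSIONS

A convex cell that resolves $K$ directions at a fine scale resolves at least as many at every coarser scale. For the reconstruction to be well conditioned, it must resolve slightly more than $K$ across the whole range of scales. That surplus is the source of the rotational loss, and it also excludes wrong sparsity patterns. The encoder pays for the larger of the two demands.

The distortion in (3) has the full exponent and no factor $\log N$. This is consistent with the impossibility of exact pattern recovery in [1], since our decoder may misplace a fraction of the pattern that is exponentially small in $R$.

The result concerns fixed-rate codes, a fixed sparsity ratio, and the limit $N\to\infty$ taken before $R\to\infty$. It does not give the optimum at a finite rate, and it does not show that an efficient decoder can attain (3).
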